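\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pen}{\operatorname{pen}}

\title{VAL-CoLe: Validated Augmented Lagrangian\\ for Constrained Learning at Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Augmented Lagrangian duality gives PAC-style guarantees for non-convex constrained learning. For a class of complexity $d$ and $N$ samples, the known bound is of order at least $\sqrt{d/N}$, and it depends on a constraint qualification and on empirical dual variables. We obtain faster rates by choosing the multipliers on held-out data. Under second-order sufficiency, with Lipschitz losses and $m\le d$ independently sampled constraints, the suboptimality is $O(d/N+(m/N)^{3/4})$ and the Euclidean norm of the constraint violations is $O(d/N+\sqrt{m/N})$. The same rule adapts to weaker growth conditions, down to uniform convergence alone, and needs neither a constraint qualification nor empirical strong duality. Matching lower bounds show that these rates, including the exponent $3/4$, are minimax optimal for $2\le m\le d\le N$.
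\end{abstract}

\section{Introduction}

Requirements such as fairness and safety are often imposed on a learned model as constraints on expected losses. Since the objective and the constraints are both estimated from data, sampling error can make the model suboptimal and infeasible. Without constraints, curvature of the risk reduces the effect of this error from $\sqrt{d/N}$ to $d/N$. It is less clear how much of this gain survives when the problem is non-convex and the feasible set is itself uncertain.

The PAC-Constrained (PACC) framework of~\cite{pacc} asks for small suboptimality and small infeasibility. Ordinary Lagrangian methods provide this up to an approximation error~\cite{pacc,nonconvex,elenter}. Boero, Hounie and Ribeiro~\cite{alcole} removed that error with the augmented Lagrangian of~\cite{rock}. They assume smoothness, linear independence of the active gradients (LICQ) and second-order sufficiency, for both the statistical and the empirical problem. Their Theorem~2.3 states that the solution $\hat\theta$ of the empirical problem satisfies, with high probability,
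\begin{equation}\label{eq:old}
|P^\star-\ell_0(\hat\theta)|\le(2+\Delta_\lambda)\bar\zeta+\Delta_\alpha m\bar\zeta^2,
\qquad \ell_i(\hat\theta)\le\zeta_i\le\bar\zeta .
\end{equation}
Here $m$ is the number of constraints, and the $\zeta_i$ are uniform convergence rates, typically of order $\sqrt{d/N}$. The constants $\Delta_\lambda$ and $\Delta_\alpha$ bound $\|\lambda\|_1$ and $\alpha$ at both the statistical and the empirical dual solution. Later work treats pointwise constraints~\cite{everywhere} and universal kernel classes~\cite{rahimi}. It also rests on uniform convergence, and in general leaves a residual error for non-convex problems.

Several related guarantees are known. Relaxing the empirical constraints by $\bar\zeta$ gives suboptimality and infeasibility $O(\bar\zeta)$ without any multipliers~\cite{cannon,scott}. Sample average approximation has an asymptotic theory~\cite{shapiro} and finite-sample bounds~\cite{ot1}, which are localized in the convex case~\cite{ot2}. Fast rates exist for special classification problems with one constraint~\cite{clemencon,kalan}. The closest algorithm to ours is that of Cotter et al.~\cite{cotter}, who update the multipliers on a second dataset to improve the generalization of the constraints. For non-convex problems, their predictor is randomized.

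In this work, we determine the minimax rates of non-convex constrained learning under a growth condition that ranges from plain uniform convergence to second-order sufficiency. In the latter case, the complexity of the class enters through $\bar\zeta^2$ instead of $\bar\zeta$, for both optimality and feasibility, and the suboptimality decays as $N^{-3/4}$ instead of $N^{-1/2}$. In every case the empirical dual variables disappear from~\eqref{eq:old}. For independently sampled constraints, the term $m\bar\zeta^2\asymp md/N$ drops to $O((d+m)/N)$. Our rule returns a single predictor from the class. The analysis borrows peeling from~\cite{massart,kolt}, data-dependent chaining penalties from~\cite{audibert}, and a union bound over weighted sums of risks from~\cite{mdl}.

\section{Validated augmented Lagrangian for constrained learning}

\subsection{Statistical Constrained Learning}

Let $\ell_i(\theta)=\E_{(x,y)\sim\mathcal D_i}[\bar\ell_i(f_\theta(x),y)]$ for $i=0,\dots,m$, and write $\ell=(\ell_1,\dots,\ell_m)$. We study
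\begin{equation}\tag{P}\label{eq:P}
P^\star=\min_{\theta\in\Theta}\ \ell_0(\theta)\quad\text{s.t.}\quad \ell(\theta)\le0 .
\end{equation}
Inequalities and positive parts $(\cdot)_+$ are taken coordinatewise. All suprema and selections are assumed measurable.

\begin{assumption}[Bounded Losses and Solvability]\label{ass:bounded}
The losses $\bar\ell_i$ take values in $[-1,1]$, and \eqref{eq:P} has a solution $\theta^\star$.
\end{assumption}

The empirical risk $\hat\ell_i$ averages $N$ i.i.d.\ samples from $\mathcal D_i$. Another $N$ samples from $\mathcal D_0$, independent of all the rest, define the validation risk $\tilde\ell_0$. We treat two settings together.
\begin{itemize}
\item \emph{Arbitrary samples.} Different risks may share data. Set $q=\infty$ and $h=\log(2m)$, and let $W$ consist of the coordinate vectors of $\R^m$ and their negatives.
\item \emph{Independent samples.} The $m$ constraint datasets are independent. Set $q=2$ and $h=m\log5$, and let $W$ be the Euclidean unit sphere of $\R^m$.
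\end{itemize}
We write $\|\cdot\|=\|\cdot\|_q$ and denote its dual norm by $\|\cdot\|_*$.

\subsection{Augmented Lagrangian and Growth}

For $\lambda\in\R^m$ and $\alpha>0$, the augmented Lagrangian and dual function of~\cite{rock,alcole} can be written as
\begin{equation}\label{eq:AL}
L(\theta,\lambda,\alpha)=\ell_0(\theta)+\min_{v\ge\ell(\theta)}\bigl\{\langle\lambda,v\rangle+\alpha\|v\|_2^2\bigr\},
\qquad g(\lambda,\alpha)=\inf_{\theta\in\Theta}L(\theta,\lambda,\alpha).
\end{equation}
Taking $\theta=\theta^\star$ and $v=0$ gives $g\le P^\star$. The empirical version $\hat L$ uses the risks $\hat\ell_i$.

Our rates depend on how fast the set of approximate solutions shrinks. Define the residual and its level sets by
\[
R(\theta)=\max\{\ell_0(\theta)-P^\star,\ \|\ell(\theta)_+\|\},\qquad \Theta_t=\{\theta\in\Theta:R(\theta)\le t\}.
\]
We compare predictors through the distance between their losses, and measure sampling error relative to $\theta^\star$:
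\begin{align*}
\Delta(\theta,\theta')&=\max_{0\le i\le m}\ \sup_{x,y}\,\bigl|\bar\ell_i(f_\theta(x),y)-\bar\ell_i(f_{\theta'}(x),y)\bigr|,\\
Z_i(\theta)&=(\ell_i-\hat\ell_i)(\theta)-(\ell_i-\hat\ell_i)(\theta^\star),\qquad Z=(Z_1,\dots,Z_m).
\end{align*}
The distance $\Delta$ does not depend on the distributions. If the losses are $M$-Lipschitz in $\theta$, the upper bounds and their proofs also hold with $\min\{2,M\|\theta-\theta'\|_2\}$ in its place.

\begin{assumption}[Growth of Order $\beta$]\label{ass:growth}
There are $\beta\in[0,\frac12]$, $B\ge1$ and $d\ge1$ such that, for all $t>0$ and $w\in W$,
\[
\sup_{\theta\in\Theta_t}\Delta(\theta,\theta^\star)\le Bt^\beta,
\qquad
\max\Bigl\{\E\sup_{\Theta_t}Z_0,\ \E\sup_{\Theta_t}\langle w,Z\rangle\Bigr\}\le Bt^\beta\sqrt{d/N}.
\]
\end{assumption}

This is required only at the given sample size, so $d$ may depend on $N$. The next result identifies the two endpoints.

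\begin{proposition}[Sufficient Conditions for Growth]\label{prop:growth}
Let Assumption~\ref{ass:bounded} hold.
\begin{enumerate}
\item[(a)] Let $q=\infty$. Suppose that, for each $i$, $\sup_\Theta|\ell_i-\hat\ell_i|\le\bar\zeta$ with probability at least $\frac12$. Then Assumption~\ref{ass:growth} holds with $\beta=0$, $B=2$ and $\sqrt{d/N}=\bar\zeta+2/\sqrt N$.
\item[(b)] Let $d_0\ge1$ and let $\epsilon_k$ be independent uniform signs. Suppose that
$\E\sup_\theta\sum_{k=1}^n\epsilon_k\bar\ell_{i_k}(f_\theta(x_k),y_k)\le\sqrt{d_0n}$
for all $n$ and all triples $(i_k,x_k,y_k)$. Then, for either $q$, the assumption holds with $\beta=0$, $B=2$ and $d=2d_0$.
\item[(c)] Suppose the assumption holds with $(\beta,B,d)=(0,2,d_0)$. Let $\Theta\subseteq\R^p$, let the risks be continuous, let $\Theta_t$ be compact for some $t>0$, and let $\theta^\star$ be unique. Near $\theta^\star$, let the risks be $\mathcal C^2$ and the losses Lipschitz in $\theta$, uniformly in $(x,y)$. If the KKT and second-order sufficient conditions hold at $\theta^\star$, then the assumption holds with $\beta=\frac12$ and $d=\max\{d_0,Cp\}$, where $C$ is universal and $B$ does not depend on $N$.
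\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:growth}.
\end{proof}

The hypothesis of (a) is the uniform convergence assumption of~\cite{alcole}. That of (b) is the usual Rademacher bound, valid for Lipschitz losses on VC classes and bounded kernel balls. Part (c) uses the regularity that~\cite{alcole} imposes on the statistical problem, without LICQ. It makes uniqueness explicit and adds local Lipschitz continuity of the losses.

\subsection{Validated Dual Learning}

The empirical solution analyzed in~\cite{alcole} cannot have suboptimality $o(N^{-1/2})$, even on regular problems. For example, minimize $-\theta$ over $[-\frac12,\frac12]$ subject to $\E[\theta+y]\le0$, with $y$ uniform on $\{\pm\frac12\}$. Its suboptimality is then the sample mean of $y$. We therefore search over shifts $u$ of the constraint levels. These correspond to multipliers, since
\begin{equation}\label{eq:shift}
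\hat L(\theta,-2\alpha u,\alpha)=\hat\ell_0(\theta)+\alpha\|(\hat\ell(\theta)-u)_+\|_2^2-\alpha\|u\|_2^2 .
\end{equation}
One unknown shift cancels the sampling error of the constraints at $\theta^\star$. Competing with it is an $m$-dimensional problem, however complex the class is.

Fix $\delta\in(0,1)$ and put
\[
\omega(k)=\sqrt{\frac{k+\log(1/\delta)}{N}},\qquad r=\sqrt8\,\omega(h),\qquad J=\lceil\log_2(rN)\rceil .
\]
For $0\le j\le J$, let $\pi_j$ round each coordinate up to a multiple of $2^{-j}r/\|\mathbf 1\|$, and let $U_j=\{\pi_j(u):\|u\|\le r\}$. The rule has three steps.
\begin{enumerate}
\item \textbf{Train.} Set $\alpha=3N^2$. For each $u\in\bigcup_jU_j$, let $\theta_u$ be any minimizer of~\eqref{eq:shift} up to additive error $1/N$. Retain $u$ if $\|(\hat\ell(\theta_u)-u)_+\|\le1/N$.
\item \textbf{Link.} Let the root $\vartheta_{-1}$ minimize $\hat\ell_0$ among the $\theta_u$ with $u\in U_0$ retained. (If there are none, return any predictor.) For $u\in U_j$, form the path $\vartheta_i=\theta_{\pi_i(u)}$, $0\le i\le j$, and set
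\[
\pen(j,u)=\sqrt2\sum_{i=0}^j\Delta(\vartheta_i,\vartheta_{i-1})\,\omega\bigl((2i+5)m\bigr).
\]
\item \textbf{Validate.} Give the root the score $\tilde\ell_0(\vartheta_{-1})$, and each pair $(j,u)$ with $u\in U_j$ retained the score $\tilde\ell_0(\theta_u)+\pen(j,u)$. Return the predictor $\hat\theta$ with the least score.
\end{enumerate}
The rule does not use $\beta$, $B$ or $d$. Its rates are expressed through
\[
\xi=\bigl(B\omega(d)\bigr)^{\frac1{1-\beta}},\qquad
\tau=\bigl(B\omega(d)+Br\bigr)^{\frac1{1-\beta}},\qquad \rho=r+\tau .
\]

\begin{theorem}[Fast PAC-Constrained Dual Learning]\label{thm:main}
Let Assumptions~\ref{ass:bounded} and~\ref{ass:growth} hold. There is a constant $C$, depending only on $\beta$, such that with probability at least $1-5\delta$,
\begin{align}
\ell_0(\hat\theta)-P^\star&\le C\bigl[\xi+B\rho^\beta\,\omega(\min\{m,d\})\bigr],\label{eq:opt}\\
\|\ell(\hat\theta)_+\|&\le C\rho,\label{eq:feas}\\
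P^\star-\ell_0(\hat\theta)&\le\min\bigl\{CB\rho^\beta,\ P^\star-g(\lambda,\alpha)+C\|\lambda\|_*\rho+C\alpha m^{1-2/q}\rho^2\bigr\},\label{eq:below}
\end{align}
where \eqref{eq:below} holds for all $\lambda\in\R^m$ and $\alpha>0$ at once.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

We compare this with~\eqref{eq:old} for fixed $\delta$ and $B$, and $m\le d\le N$.

\textbf{Uniform convergence alone.} For $\beta=0$ and $q=\infty$, we have $\rho\asymp\sqrt{d/N}$. Taking a dual solution in~\eqref{eq:below} recovers~\eqref{eq:old} up to constants, with no smoothness, LICQ or empirical dual variables. Even if the dual supremum is not attained, the two-sided gap vanishes with $\rho$ whenever $\sup g=P^\star$. For $q=2$, the norm $\|\lambda\|_1$ becomes $\|\lambda\|_2$ and the factor $m$ disappears.

\textbf{Second-order sufficiency.} For $\beta=\frac12$ and $q=2$, the theorem gives
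\[
\ell_0(\hat\theta)-P^\star\lesssim\frac dN+\Bigl(\frac mN\Bigr)^{3/4},
\qquad
\|\ell(\hat\theta)_+\|_2\lesssim\rho\asymp\frac dN+\sqrt{\frac mN}.
\]
If $\|\lambda\|_2$ and $\alpha$ are bounded at a dual solution, the two-sided gap is also $O(\rho)$. Accuracy $\varepsilon$ thus takes $N=O(d/\varepsilon+m/\varepsilon^2)$, whereas~\eqref{eq:old} requires at least $d/\varepsilon^2$. With shared samples the conclusion is similar: each violation is at most of order $\rho\asymp d/N+\sqrt{\log(2m)/N}$.

\section{Augmented dual ascent}

For fixed $m$ the validated rule solves polynomially many subproblems, but their number is exponential in $m$. Most of the gain is available from a short ascent in $\alpha$. Let
\[
V(\theta)=\min_{\|u\|\le r}\|(\hat\ell(\theta)-u)_+\|_2 .
\]
This equals $(\|\hat\ell(\theta)_+\|_2-r)_+$ for $q=2$, and $\|(\hat\ell(\theta)-r\mathbf1)_+\|_2$ for $q=\infty$. For $k=0,1,\dots$, let $\theta_k$ minimize $\hat\ell_0+2^kV^2$ up to error $1/N$, and stop when $V(\theta_k)\le r$.

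\begin{theorem}[Last Iterate]\label{thm:ascent}
Under Assumptions~\ref{ass:bounded} and~\ref{ass:growth}, with probability at least $1-4\delta$, the method stops at some $k\le\lceil\log_2N\rceil$. Its last iterate satisfies \eqref{eq:feas}, \eqref{eq:below} and $\ell_0(\theta_k)-P^\star\le CB\rho^\beta\omega(d)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:ascent}.
\end{proof}

In the setting $\beta=\frac12$, $q=2$ above, this suboptimality is $O(d/N+d^{1/2}m^{1/4}N^{-3/4})$. Validation replaces the factor $d^{1/2}$ by $m^{1/2}$.

\section{Minimax results}

Take $q=2$, $\beta\in[0,\frac12]$, $\Lambda\ge0$, $A>0$ and integers $2\le m\le d\le N$. Let $\mathcal P$ be the class of problems that satisfy Assumptions~\ref{ass:bounded} and~\ref{ass:growth} with $B=2$, and for which $g(\lambda,A)=P^\star$ for some $\|\lambda\|_2\le\Lambda$. Put
\[
\xi_0=(d/N)^{\frac1{2-2\beta}},\qquad \rho_0=\xi_0+\sqrt{m/N}.
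\]
A learner receives the same data as our rule and returns $\hat\theta\in\Theta$. It may be randomized, and may know everything but the distributions.

\begin{theorem}[Minimax Lower Bounds]\label{thm:lower}
There is a universal $c>0$ such that, for every learner, each of the following holds with probability at least $\frac1{10}$ on some problem in $\mathcal P$:
\begin{align}
\ell_0(\hat\theta)-P^\star&\ge c\bigl[\xi_0+(m/N)^{\frac{1+\beta}2}\bigr],\label{eq:lopt}\\
\|\ell(\hat\theta)_+\|_2&\ge c\rho_0,\label{eq:lfeas}\\
|\ell_0(\hat\theta)-P^\star|&\ge c\min\{\rho_0^\beta,\ \Lambda\rho_0+A\rho_0^2\}.\label{eq:lgap}
\end{align}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

For fixed $\delta$ we have $\xi\asymp\xi_0$, $\rho\asymp\rho_0$ and $\rho_0^\beta\sqrt{m/N}\le\xi_0+(m/N)^{(1+\beta)/2}$. Theorems~\ref{thm:main} and~\ref{thm:lower} therefore match up to constants depending on $\beta$. In particular, at confidence $0.95$, the minimax order over $\mathcal P$ of the two-sided gap in~\eqref{eq:old} is
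\[
\xi_0+(m/N)^{\frac{1+\beta}2}+\min\{\rho_0^\beta,\ \Lambda\rho_0+A\rho_0^2\}.
\]
The appendix also shows that the middle term persists on smooth problems that satisfy LICQ and second-order sufficiency.

\section{Conclusions}

Choosing augmented Lagrange multipliers on held-out data gives PACC guarantees that adapt to the growth of the problem. Under second-order sufficiency the class contributes only $d/N$, as in unconstrained learning. Uncertainty about the constraints adds $(m/N)^{3/4}$ to the suboptimality and $\sqrt{m/N}$ to the violation, and neither term can be improved in the worst case. We have not optimized the constants, and the lower bounds cover independent samples with $2\le m\le d\le N$. Whether the optimal dependence on $d$ can be attained with a number of subproblems polynomial in $m$ remains open.

\appendix

\section{Growth of the Statistical Problem}\label{app:growth}

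The appendices use two standard results~\cite{blm}.
\begin{itemize}
\item \emph{Bounded differences.} Let $X$ be a function of independent variables, and suppose that changing the $k$th changes $X$ by at most $c_k$. Then each of the events $X-\E X\ge s$ and $\E X-X\ge s$ has probability at most $\exp(-2s^2/\sum_kc_k^2)$.
\item \emph{Dudley's bound.} Consider a centered process indexed by a subset of a ball of radius $a$ in $\R^p$, with $\sigma\|\theta-\theta'\|_2$-sub-Gaussian increments. Its expected supremum is at most $C\sigma a\sqrt p$.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
Since $\Delta\le2$, only the expectations need checking in (a) and (b).

\textbf{(a)} Let $X=\sup_\Theta|\ell_i-\hat\ell_i|$. By bounded differences, $X\le\E X-2/\sqrt N$ has probability at most $e^{-2}<\frac12$. Hence $\E X\le\bar\zeta+2/\sqrt N$. The claim follows from $\sup_\Theta|Z_i|\le2X$.

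\textbf{(b)} We pass from equal to unequal weights by the central limit theorem, a device from the theory of type~2 Banach spaces~\cite{james}. Fix $n$ triples and $a\in\R^n$. The function $S(v)=\sup_\theta\sum_kv_k\bar\ell_{i_k}(f_\theta(x_k),y_k)$ is convex and Lipschitz. Apply the hypothesis with the $k$th triple repeated $\lfloor Ta_k^2\rfloor$ times, divide by $\sqrt T$, and let $T\to\infty$. The normalized sums of signs have bounded second moments and converge in law to $(a_kG_k)_k$, where the $G_k$ are independent standard Gaussians. Thus $\E S((a_kG_k)_k)\le\sqrt{d_0}\|a\|_2$.

Jensen's inequality in $|G_k|$ now gives $\E S((a_k\epsilon_k)_k)\le\sqrt{\pi d_0/2}\,\|a\|_2$. Give each sample of constraint $i$ the weight $w_i/N$, so that $\|a\|_2=N^{-1/2}$. The term at $\theta^\star$ has mean zero, so symmetrization yields $\E\sup_\Theta\langle w,Z\rangle\le2\sqrt{2d_0/N}$. The same argument applies to $Z_0$.

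\textbf{(c)} The KKT conditions provide $\bar\lambda\ge0$ such that $\bar\lambda_i\ell_i(\theta^\star)=0$ and $F=\ell_0+\langle\bar\lambda,\ell\rangle$ is stationary at $\theta^\star$. Call $z$ critical if $\langle\nabla\ell_i(\theta^\star),z\rangle\le0$ for every active $i$, with equality when $\bar\lambda_i>0$. The second-order condition states that $z^\top\nabla^2F(\theta^\star)z>0$ for all nonzero critical $z$. We derive quadratic growth by the standard argument~\cite{bs}: there are $K,t_0>0$ such that
\begin{equation}\label{eq:qg}
\|\theta-\theta^\star\|_2^2\le KR(\theta)\quad\text{for all }\theta\in\Theta_{t_0}.
\end{equation}
Otherwise there are $\theta_k=\theta^\star+s_kz_k$ with $s_k>0$, $\|z_k\|_2=1$, $R(\theta_k)\to0$ and $R(\theta_k)/s_k^2\to0$. Compactness, continuity and uniqueness give $s_k\to0$. Pass to a subsequence with $z_k\to z$. First-order expansions give $\langle\nabla\ell_i(\theta^\star),z\rangle\le0$ for $i=0$ and for active $i$. Stationarity forces equality when $\bar\lambda_i>0$, so $z$ is critical. But
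\[
\tfrac12s_k^2\,z^\top\nabla^2F(\theta^\star)z+o(s_k^2)=F(\theta_k)-P^\star\le(1+\|\bar\lambda\|_1)R(\theta_k)=o(s_k^2),
\]
which is a contradiction.

Shrink $t_0$ so that the losses are $M$-Lipschitz on $\Theta_{t_0}$. For $t\le t_0$, \eqref{eq:qg} gives $\Delta(\theta,\theta^\star)\le M\sqrt{Kt}$ on $\Theta_t$. Dudley's bound with $\sigma=M/\sqrt N$ shows that both expectations are at most $CM\sqrt{Kt}\sqrt{p/N}$. For $t>t_0$, use the bounds for $\beta=0$. Hence $B=\max\{1,M\sqrt K,2/\sqrt{t_0}\}$ works.
\end{proof}

\section{Fast PACC-Learnability}

In this appendix $C,C_1,C_2$ depend at most on $\beta$, and $C$ may change from line to line. Since $B,d\ge1$ and $\beta\le\frac12$,
\begin{equation}\label{eq:basic}
1/N\le r,\qquad 1/N\le\xi\le\tau\le\rho,\qquad \xi=B\xi^\beta\omega(d)\le B\rho^\beta\omega(d).
\end{equation}
The ideal shift is $u^\star=\hat\ell(\theta^\star)-\ell(\theta^\star)$. It satisfies $\hat\ell(\theta^\star)\le u^\star$, and for every $\theta$,
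\begin{equation}\label{eq:identity}
\ell_0(\theta)-P^\star=\hat\ell_0(\theta)-\hat\ell_0(\theta^\star)+Z_0(\theta),
\qquad \ell(\theta)=\hat\ell(\theta)-u^\star+Z(\theta).
\end{equation}

\subsection{Localization}

\begin{lemma}[Localization]\label{lem:loc}
With probability at least $1-4\delta$, we have $\|u^\star\|\le r$, and the following hold for all $\theta\in\Theta$ and $a\ge0$.
\begin{enumerate}
\item[(i)] Suppose $\|(\hat\ell(\theta)-u^\star)_+\|\le a$. If either $\hat\ell_0(\theta)\le\hat\ell_0(\theta^\star)+a$ or $\ell_0(\theta)\le P^\star+a$, then $R(\theta)\le2a+C\tau$.
\item[(ii)] If $\|(\hat\ell(\theta)-u^\star)_+\|\le4r$ and $\hat\ell_0(\theta)\le\hat\ell_0(\theta^\star)+1/N$, then $R(\theta)\le C\rho$ and $\ell_0(\theta)-P^\star\le CB\rho^\beta\omega(d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
There is $W_0\subseteq W$ with $|W_0|\le e^h$ and $\|v\|\le2\max_{w\in W_0}\langle w,v\rangle$ for all $v$. For $q=\infty$ take $W$ itself, and for $q=2$ take a $\frac12$-net of the sphere. For each $w\in W$, the samples that enter $\langle w,u^\star\rangle$ and $\langle w,Z\rangle$ are independent. Bounded differences and a union bound over $W_0$ give $\|u^\star\|\le2\sqrt2\,\omega(h)=r$, except with probability $\delta$.

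Changing one sample of constraint $i$ changes $\sup_{\Theta_t}\langle w,Z\rangle$ by at most $2Bt^\beta|w_i|/N$. Changing one objective sample changes $\sup_{\Theta_t}Z_0$ by at most $2Bt^\beta/N$. So for fixed $t>0$ and $\delta'\in(0,1)$, each of the bounds
\begin{align}
\sup_{\Theta_t}Z_0&\le Bt^\beta N^{-1/2}\Bigl(\sqrt d+\sqrt{2\log(1/\delta')}\Bigr),\label{eq:dev0}\\
\sup_{\Theta_t}\|Z\|&\le2Bt^\beta N^{-1/2}\Bigl(\sqrt d+\sqrt{2h+2\log(1/\delta')}\Bigr)\notag
\end{align}
fails with probability at most $\delta'$. Apply both with $t=2^k\tau$ and $\delta'=2^{-k-1}\delta$ for all $k\ge0$, at a total cost of $2\delta$. Since $h\ge\log2$ and $B(\omega(d)+r)=\tau^{1-\beta}$, both right-hand sides are at most
\[
B(2^k\tau)^\beta\bigl(2\omega(d)+\sqrt{k+2}\,r\bigr)\le2\sqrt{k+2}\;2^{k\beta}\tau\le(2^{k-2}+C)\tau .
\]
Given $\theta$, take the least $k\ge0$ with $R(\theta)\le2^k\tau$. If $k\ge1$, then $2^{k-2}\tau\le R(\theta)/2$. Therefore
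\[
\max\{Z_0(\theta),\|Z(\theta)\|\}\le\tfrac12R(\theta)+C_1\tau\qquad\text{for all }\theta\in\Theta.
\]
Under the hypotheses of (i), identity~\eqref{eq:identity} now gives $R(\theta)\le a+\frac12R(\theta)+C_1\tau$, which proves (i).

For (ii), part (i) with $a=4r$ gives $R(\theta)\le C_2\rho$. Apply~\eqref{eq:dev0} once more, at the deterministic level $t=C_2\rho$ and with $\delta'=\delta$. By~\eqref{eq:identity}, $\ell_0(\theta)-P^\star\le1/N+\sqrt3B(C_2\rho)^\beta\omega(d)$. The first term is absorbed by~\eqref{eq:basic}.
\end{proof}

\subsection{The validated rule}\label{app:main}

\begin{lemma}[Validation]\label{lem:val}
Condition on training data for which the root exists. With probability at least $1-\delta$, we have $\ell_0(\hat\theta)\le\ell_0(\vartheta_{-1})$, and $\ell_0(\hat\theta)\le\ell_0(\theta_u)+2\pen(j,u)$ for all $j\le J$ and all retained $u\in U_j$.
\end{lemma}

\begin{proof}
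Rounding by $\pi_i$ moves a vector by at most $2^{-i}r$, so the elements of $U_i$ have norm at most $2r$. Both norms satisfy $\|v\|_1\le m\|v\|/\|\mathbf1\|$. Dividing by the mesh thus maps $U_i$ to integer vectors of $1$-norm at most $2^{i+1}m$, and
\[
|U_i|\le2^m\binom{2^{i+1}m+m}{m}\le(6e\,2^i)^m\le e^{(i+3)m}.
\]
Because $\pi_i\circ\pi_j=\pi_i$ for $i\le j$, the edge $(\vartheta_{i-1},\vartheta_i)$ of any path is determined by an element of $U_i$. For a fixed edge, bounded differences gives
\[
\bigl|(\ell_0-\tilde\ell_0)(\vartheta_i)-(\ell_0-\tilde\ell_0)(\vartheta_{i-1})\bigr|\le\sqrt2\,\Delta(\vartheta_i,\vartheta_{i-1})\,\omega\bigl((2i+5)m\bigr),
\]
except with probability $2\delta e^{-(2i+5)m}$. Over all edges, these probabilities sum to at most $2\delta\sum_{i\ge0}e^{-(i+2)m}\le\delta$.

Let $b=(\ell_0-\tilde\ell_0)(\vartheta_{-1})$. Summing along a path gives $|\ell_0(\theta_u)-\tilde\ell_0(\theta_u)-b|\le\pen(j,u)$. Hence the score of $(j,u)$ plus $b$ lies between $\ell_0(\theta_u)$ and $\ell_0(\theta_u)+2\pen(j,u)$. The score of the root plus $b$ equals $\ell_0(\vartheta_{-1})$. Both claims follow because $\hat\theta$ has the least score.
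\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the events of Lemmas~\ref{lem:loc} and~\ref{lem:val}. Let $u_i=\pi_i(u^\star)\in U_i$ and $\vartheta_i=\theta_{u_i}$ for $0\le i\le J$. Since $\hat\ell(\theta^\star)\le u^\star\le u_i$, comparison with $\theta^\star$ in~\eqref{eq:shift} gives
\begin{equation}\label{eq:compare}
\hat\ell_0(\vartheta_i)+3N^2\|(\hat\ell(\vartheta_i)-u_i)_+\|_2^2\le\hat\ell_0(\theta^\star)+1/N .
\end{equation}
As $|\hat\ell_0|\le1$, the norm in~\eqref{eq:compare} is at most $1/N$, so every $u_i$ is retained. In particular, the root exists and $\hat\ell_0(\vartheta_{-1})\le\hat\ell_0(\theta^\star)+1/N$.

\textbf{Near Feasibility.} Every retained $u$ satisfies
\[
\|(\hat\ell(\theta_u)-u^\star)_+\|\le1/N+\|u\|+\|u^\star\|\le4r .
\]
Lemma~\ref{lem:loc}(ii) therefore applies to the root:
\begin{equation}\label{eq:root}
R(\vartheta_{-1})\le C\rho,\qquad \ell_0(\vartheta_{-1})-P^\star\le CB\rho^\beta\omega(d).
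\end{equation}
By Lemma~\ref{lem:val}, $\ell_0(\hat\theta)\le\ell_0(\vartheta_{-1})\le P^\star+C\rho$. Since $\hat\theta$ comes from a retained shift, Lemma~\ref{lem:loc}(i) gives $R(\hat\theta)\le C\rho$. This proves~\eqref{eq:feas}.

\textbf{Near Optimality.} If $m\ge d$ or $\beta=0$, then \eqref{eq:opt} follows from~\eqref{eq:root}. Suppose $m<d$ and $\beta>0$. Then $h\le d\log5$, so $r\le4\omega(d)$ and $\tau\le25\xi$. By~\eqref{eq:compare} and Lemma~\ref{lem:loc}(i) with $a=2^{-i}r+1/N$,
\[
R(\vartheta_i)\le C(2^{-i}r+\xi),\qquad0\le i\le J .
\]
Let $j\ge0$ be least with $2^{-j}r\le\xi$. By~\eqref{eq:basic} we have $j\le J$, and so $\ell_0(\vartheta_j)-P^\star\le C\xi$.

We also have $R(\vartheta_i)\le C2^{-i}\rho$ for $-1\le i\le j$. This follows from~\eqref{eq:root} for $i=-1$, from $\xi\le\rho$ for $i=0$, and from $\xi<2^{1-i}r$ for $1\le i\le j$. Assumption~\ref{ass:growth} and the triangle inequality give $\Delta(\vartheta_i,\vartheta_{i-1})\le CB2^{-i\beta}\rho^\beta$. Thus
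\[
\pen(j,u_j)\le CB\rho^\beta\omega(m)\sum_{i\ge0}2^{-i\beta}\sqrt{2i+5}\le CB\rho^\beta\omega(m),
\]
and Lemma~\ref{lem:val} yields~\eqref{eq:opt}.

\textbf{Two-Sided Bound.} Since $R(\hat\theta)\le C\rho$, we have $P^\star-\ell_0(\hat\theta)\le\Delta(\hat\theta,\theta^\star)\le CB\rho^\beta$. Next, take $v=\ell(\hat\theta)_+$ in~\eqref{eq:AL}. For every $(\lambda,\alpha)$,
\[
g(\lambda,\alpha)\le\ell_0(\hat\theta)+\|\lambda\|_*\|v\|+\alpha m^{1-2/q}\|v\|^2 .
\]
Together with~\eqref{eq:feas}, this proves~\eqref{eq:below}.
\end{proof}

\subsection{The last iterate}\label{app:ascent}

\begin{proof}[Proof of Theorem~\ref{thm:ascent}]
On the event of Lemma~\ref{lem:loc} we have $V(\theta^\star)=0$. Hence $\hat\ell_0(\theta_k)+2^kV(\theta_k)^2\le\hat\ell_0(\theta^\star)+1/N$, and so $V(\theta_k)^2\le3\cdot2^{-k}$. Since $r^2\ge3/N$, the method has stopped by the time $2^k\ge N$. The last iterate satisfies $\|(\hat\ell(\theta_k)-u^\star)_+\|\le3r$. Lemma~\ref{lem:loc}(ii) gives the suboptimality bound and $R(\theta_k)\le C\rho$. The latter implies \eqref{eq:feas} and~\eqref{eq:below} as above.
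\end{proof}

\section{Lower Bounds}\label{app:lower}

\subsection{A hidden codeword}

Fix an integer $1\le k\le N$ and set $\gamma=\frac1{12}\sqrt{k/N}$. Let $H$ denote Hamming distance, and let $\Theta\subseteq\{\pm1\}^k$ be a maximal set with pairwise distances at least $k/4$. A ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of the cube. Hence $|\Theta|\ge e^{k/8}$, and in particular $|\Theta|\ge2$.

An unknown $\nu\in\Theta$ determines two kinds of risks, both with labels $y\in\{\pm1\}$.
\begin{itemize}
\item \emph{The index risk} of amplitude $a\le1$. Here $x$ is uniform on $\{1,\dots,k\}$ and $\E[y\mid x]=\gamma\nu_x$. The loss is $\frac a2(\gamma-\theta_xy)$, so the risk is $a\gamma H(\theta,\nu)/k$.
\item \emph{The $2k$ coin risks.} For $b\le k$ and $s=\pm1$, we have $x=b$ and $\E y=\gamma\nu_b/\sqrt k$. The loss is $\frac s2(y-\gamma\theta_b/\sqrt k)$, so the risk is $s\gamma(\nu_b-\theta_b)/(2\sqrt k)$.
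\end{itemize}
The losses do not depend on $\nu$. Each problem below uses each of these risks at most once, and its other distributions are fixed point masses. The next lemma is a form of the hashing argument of privacy amplification~\cite{bbcm}.

\begin{lemma}[Hidden Color]\label{lem:color}
For any such family of distributions, there is a coloring $\chi:\Theta\to\{0,1\}$ such that every estimator of $\chi(\nu)$ errs with probability at least $\frac1{10}$ for some $\nu$.
\end{lemma}

\begin{proof}
Let $Q_\nu$ be the law of the data $z$, and let $Q_0$ be the law with unbiased labels. There are at most $2N$ index samples and $2kN$ coin samples, so
\[
\sum_z\frac{Q_\nu(z)^2}{Q_0(z)}\le(1+\gamma^2)^{2N}(1+\gamma^2/k)^{2kN}\le e^{k/36}\le|\Theta|^{1/4}.
\]
Write $\epsilon_\nu=2\chi(\nu)-1$ and $S=\sum_z|\sum_\nu\epsilon_\nu Q_\nu(z)|$. For uniform $\nu$, the least error probability is $\frac12-S/(2|\Theta|)$. Choose the signs independently and uniformly. By Jensen and Cauchy--Schwarz,
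\[
\E S\le\sum_z\Bigl(\sum_\nu Q_\nu(z)^2\Bigr)^{1/2}\le\Bigl(\sum_\nu\sum_z\frac{Q_\nu(z)^2}{Q_0(z)}\Bigr)^{1/2}\le|\Theta|^{5/8}.
\]
Some coloring therefore forces an error probability of at least $(1-2^{-3/8})/2>\frac1{10}$.
\end{proof}

\subsection{Hard problems}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use four families with predictors $f_\theta(x)=(\theta_x,\chi(\theta))$. Unused constraint losses are zero.
\begin{center}
\begin{tabular}{ccccc}
\toprule
Family&$k$&$t$&Objective&Constraints\\
\midrule
1&$d$&$\gamma^{1/(1-\beta)}/4$&index risk&none\\
2&$\lfloor m/2\rfloor$&$\gamma/4$&index risk&coin risks\\
3&$d$&$\gamma^{1/(1-\beta)}/4$&$\varepsilon\chi(\theta)$&index risk\\
4&$\lfloor m/2\rfloor$&$\gamma/4$&$\varepsilon\chi(\theta)$&coin risks\\
\bottomrule
\end{tabular}
\end{center}
Here $a=(4t)^\beta$ and $\varepsilon=\min\{t^\beta,\max\{\Lambda t,At^2\}\}$. In Families 1 and 3 we have $a\gamma/4=t$. In all four, $\ell(\nu)=0$.

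\textbf{Separation.} In Families 2--4 there is a unit vector $w\ge0$ such that $\langle w,\ell(\theta)\rangle\ge t$ for all $\theta\ne\nu$. In Family 3, take the coordinate of the index risk. In Families 2 and 4, put weight $k^{-1/2}$ on each coin risk $(b,s)$ with $s=\nu_b$, so that $\langle w,\ell(\theta)\rangle=\gamma H(\theta,\nu)/k\ge t$. In Family 1, $\ell_0(\theta)\ge t$ for $\theta\ne\nu$. Thus in every family $\theta^\star=\nu$, and $R(\theta)\ge t$ for $\theta\ne\nu$.

\textbf{Growth.} The level sets of $R$ below $t$ equal $\{\nu\}$, so only levels at least $t$ need checking. All loss differences are at most $a\le2t^\beta$. For the coin losses and the color objective, the difference between two predictors does not depend on the data, so $Z_i=0$. For the index risk,
\[
\E\sup_\Theta|Z_i|\le a\sum_{b=1}^k\E\Bigl|\frac1N\sum_{n=1}^N\mathbf 1\{x_n=b\}y_n-\frac{\gamma\nu_b}k\Bigr|\le a\sqrt{k/N}\le2t^\beta\sqrt{d/N}.
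\]
Hence Assumption~\ref{ass:growth} holds with $B=2$.

\textbf{Dual Solutions.} In Families 1 and 2 we have $\ell_0\ge0=P^\star$, so $g(0,A)=P^\star$. In Families 3 and 4, \eqref{eq:AL} gives
\[
L(\theta,\Lambda w,A)\ge\ell_0(\theta)+\Lambda\langle w,\ell(\theta)\rangle,\qquad
L(\theta,0,A)=\ell_0(\theta)+A\|\ell(\theta)_+\|_2^2 .
\]
Both right-hand sides equal $P^\star$ at $\nu$. Elsewhere they are at least $\Lambda t$ and $At^2$, respectively. Since $P^\star\le\varepsilon\le\max\{\Lambda t,At^2\}$, one of the two pairs has dual value $P^\star$. All four families therefore lie in $\mathcal P$.

\textbf{Conclusion.} By Lemma~\ref{lem:color}, each family contains a problem on which $\chi(\hat\theta)\ne\chi(\nu)$, and hence $\hat\theta\ne\nu$, with probability at least $\frac1{10}$. On this event the suboptimality is at least $\gamma^{1/(1-\beta)}/4$ in Family 1, and at least $\gamma^{1+\beta}/4$ in Family 2. Since $\lfloor m/2\rfloor\ge m/3$, the larger of the two gives~\eqref{eq:lopt}. In Families 3 and 4 we have $\|\ell(\hat\theta)_+\|_2\ge t$ and $|\ell_0(\hat\theta)-P^\star|=\varepsilon$. One of these two families has $t\ge c\rho_0$, which gives \eqref{eq:lfeas} and~\eqref{eq:lgap}.
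\end{proof}

\textbf{A smooth version.} In Family 2, replace each codeword $v$ by a cube $c_v+[-\eta,\eta]^m\subset\R^m$, with the cubes disjoint. At $c_v+z$ use the losses of $v$, adding $z_i$ to the $i$th constraint loss and $\|z\|_2^2$ to the objective loss. The unique solution is $c_\nu$, and $g(0,A)=P^\star=0$ as before. At $c_\nu$ the constraint gradients are the coordinate vectors, the multiplier is zero and the Hessian is $2I$, so LICQ and second-order sufficiency hold.

Let $\eta$ be small. On the cube of $\nu$, all $Z_i$ vanish and $\Delta(\theta,c_\nu)\le\|z\|_2\le R(\theta)^\beta$. At the other centers, $\|\ell_+\|_2=\gamma\sqrt{H(v,\nu)/k}\ge\gamma/2$. So on the other cubes $R\ge\gamma/3$ and $\Delta(\theta,c_\nu)\le1.1a\le2(\gamma/3)^\beta$. The $Z_i$ do not depend on $z$, so the problem remains in $\mathcal P$. Any output in a wrong cube has suboptimality at least $\gamma^{1+\beta}/4$, and the lower bound $c(m/N)^{(1+\beta)/2}$ follows as before.

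\end{document}
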